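# FULL STABILITY OF LOCAL MINIMIZERS UNDER PROX-REGULARITY: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levy, Poliquin and Rockafellar characterized full stability of a local minimizer by two conditions on a coderivative of the partial subgradient mapping. Their setting is finite-dimensional and assumes parametric continuous prox-regularity and the basic constraint qualification. We give a short proof under the same assumptions, including the local identification of minimizers with stationary points and the formula for the Lipschitz modulus. A quadratic term is added to the objective and then removed in steps of fixed size. Apart from elementary first-order rules, the only result quoted is the Mordukhovich criterion.

**Keywords:** Parameterized optimization, full stability, tilt stability, coderivatives, prox-regular functions, quadratic growth.

## 1. Introduction

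Let $f:\mathbb R^n\times\mathbb R^d\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc), with constraints represented by infinite values. It determines the problems

$$\mathcal P(u,v)\qquad \text{minimize } f(x,u)-\langle v,x\rangle \text{ over } x\in\mathbb R^n .$$

Fix parameters $(\bar u,\bar v)$ and a point $\bar x$ with $f(\bar x,\bar u)$ finite. The behavior of solutions near $\bar x$ is recorded, for $\delta>0$, by

$$m_\delta(u,v)=\inf_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\},\qquad M_\delta(u,v)=\operatorname*{argmin}_{|x-\bar x|\le\delta}\{f(x,u)-\langle v,x\rangle\},$$

where the argmin is taken to be empty if the infimum is $\infty$.

**Definition 1.1** (full stability [1]). *The point $\bar x$ is a fully stable locally optimal solution to $\mathcal P(\bar u,\bar v)$ if, for some radius $\delta>0$, one has $M_\delta(\bar u,\bar v)=\{\bar x\}$ and, on a neighborhood of $(\bar u,\bar v)$, $M_\delta$ is single-valued and both $M_\delta$ and $m_\delta$ are Lipschitz continuous.*

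Any smaller radius then works too. Indeed, $M_\delta(u,v)\to\bar x$ as $(u,v)\to(\bar u,\bar v)$, so reducing $\delta$ changes neither $M_\delta$ nor $m_\delta$ near $(\bar u,\bar v)$.

Levy, Poliquin and Rockafellar [1; Thm. 2.3] characterized this property, under prox-regularity and a constraint qualification, by a coderivative at the single point $(\bar x,\bar u,\bar v)$. Their proof converts the point conditions into uniform positive definiteness of the generalized Hessians of the functions $f(\cdot,u)$ on a neighborhood. It draws on the tilt stability theorem [2], the theory of proto-derivatives and second subderivatives of prox-regular functions [3], a derivative-coderivative inclusion [4], and conjugate duality.

Mordukhovich and Nghia [5] and Mordukhovich, Nghia and Rockafellar [6] later approached the theorem through uniform quadratic growth and Hölderian stability. An extension to variational systems, based on local strong maximal monotonicity, is in [7]. For tilt perturbations alone, the connection with growth was developed by Drusvyatskiy and Lewis [8], and a simplified proof of the theorem in [2] was given by Drusvyatskiy, Mordukhovich and Nghia [9]. Recently, Benko and Rockafellar [10] obtained a different criterion for full stability, in terms of variational sufficiency and graphical derivatives.

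To our knowledge, the existing proofs of the parametric theorem all pass through a positive definiteness condition for the functions $f(\cdot,u)$ on a neighborhood. That condition must be related first to stability and then to the point conditions. (For [5] and [6] this describes their general plan as we recall it; we have not made a line-by-line comparison.)

The proof given here needs neither step. It rests on two facts:

- Uniform quadratic growth at any positive level, however small, makes $M_\delta$ single-valued. The Mordukhovich criterion [11], [12] then computes its Lipschitz modulus from the coderivative at the reference point.
- A Lipschitz constant $L$ for $M_\delta$ gives back growth at level $1/(2L)$.

We apply these to $f+\frac s2|x-\bar x|^2$. Prox-regularity supplies positive growth for some $s=\bar s$, and the point conditions supply one $L$ for all $s\in[0,\bar s]$. Hence $s$ can be lowered to $0$ in steps of $1/(4L)$. The same propositions yield necessity when $s\to\infty$. No coderivative of $\partial f(\cdot,u)$ is ever taken, no sharp growth constant is required, and local closedness of the subgradient graph comes as a by-product.

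Several ingredients have earlier sources. The central use of uniform growth follows [5], [6], [8], and we speak of its "level" as in [10]. Quadratic shifts, or the corresponding shifts of mappings, occur in [1] and [7; Thm. 3.4]. Our iteration is an instance of the classical method of continuity. Its closest precedent known to us is the successive improvement of growth constants in [9; Thm. 3.1, Lemma 3.6], which uses Ekeland's principle and has no parameter $u$. Proposition 3.1 is [1; Prop. 3.5], proved here directly. Proposition 3.2 combines Minty's resolvent device [13] with a crude form of the duality between Lipschitz gradients and strong convexity (cf. [1; Lemma 5.2]). The limit $s\to\infty$ is familiar from the theory of accretive operators [14].

## 2. Main Results

Our notation is that of [12]. A vector $v$ is a *regular subgradient* of $g$ at a point $x$ with $g(x)$ finite if $g(y)\ge g(x)+\langle v,y-x\rangle+o(|y-x|)$. Consider regular subgradients $v^\nu$ at points $x^\nu\to x$ with $g(x^\nu)\to g(x)$. The limits of such sequences $v^\nu$ form $\partial g(x)$, and the limits of sequences $\lambda^\nu v^\nu$ with $\lambda^\nu\searrow0$ form $\partial^\infty g(x)$.

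A vector $\xi$ is a *regular normal* to a set $C$ at $z\in C$ if $\langle\xi,\tilde z-z\rangle\le o(|\tilde z-z|)$ for $\tilde z\in C$. Limits of regular normals at points tending to $z$ form the closed cone $N_C(z)$. The *coderivative* of a set-valued mapping $S$ is given by

$$D^*S(z|w)(w')=\{z'\mid (z',-w')\in N_{\operatorname{gph}S}(z,w)\}.$$

We write $\partial_xf(x,u)$ for the subgradient set of $f(\cdot,u)$ at $x$. The stationary points of $\mathcal P(u,v)$ form the set

$$M(u,v)=\{x\mid v\in\partial_xf(x,u)\}.$$

The *basic constraint qualification* is

$$(0,u')\in\partial^\infty f(\bar x,\bar u)\ \Longrightarrow\ u'=0.\tag{2.1}$$

**Definition 2.1** (growth level). *For $\sigma\in\mathbb R$, the function $f$ has growth at level $\sigma$ if there is a neighborhood $X\times U\times V$ of $(\bar x,\bar u,\bar v)$ such that*

$$f(y,u)\ge f(x,u)+\langle v,y-x\rangle+\frac\sigma2|y-x|^2\tag{2.2}$$

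*for all $y\in X$ and all $(x,u,v)\in[X\times U\times V]\cap\operatorname{gph}\partial_xf$.*

Let $\bar v\in\partial_xf(\bar x,\bar u)$. In [1], $f$ is called *continuously prox-regular in $x$ at $\bar x$ for $\bar v$ with compatible parameterization by $u$ at $\bar u$* when two requirements are met. First, for some $\sigma\le0$ and $\varepsilon>0$, the condition in Definition 2.1 holds for the triples with $f(x,u)\le f(\bar x,\bar u)+\varepsilon$. Second, $f(x,u)\to f(\bar x,\bar u)$ as $(x,u,v)\to(\bar x,\bar u,\bar v)$ in $\operatorname{gph}\partial_xf$.

On a small enough neighborhood, the second requirement makes the restriction in the first automatic. So $f$ then has growth at level $-r$ for some $r>0$. This is the only consequence of prox-regularity that we use.

For a single-valued mapping, $\operatorname{lip}$ denotes the infimum of its Lipschitz constants on neighborhoods of the indicated point.

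**Theorem 2.2** (full stability; Levy, Poliquin and Rockafellar). *Let $\bar v\in\partial_xf(\bar x,\bar u)$, let (2.1) hold, and let $f$ be continuously prox-regular in $x$ at $\bar x$ for $\bar v$ with compatible parameterization by $u$ at $\bar u$. Then $\bar x$ is a fully stable locally optimal solution to $\mathcal P(\bar u,\bar v)$ if and only if*

(a) $(x',u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(v'),\ v'\ne0\ \Longrightarrow\ \langle x',v'\rangle>0$,

(b) $(0,u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(0)\ \Longrightarrow\ u'=0$.

*In that case, for every sufficiently small $\delta>0$,*

$$M_\delta(u,v)=M(u,v)\cap\{x\mid|x-\bar x|<\delta\}\quad\text{for all }(u,v)\text{ near }(\bar u,\bar v),\tag{2.3}$$

$$(\operatorname{lip}M_\delta)(\bar u,\bar v)=\max\Big\{\frac{|(u',v')|}{|x'|}\ \Big|\ (x',u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(v'),\ x'\ne0\Big\}.\tag{2.4}$$

The proof, completed in §5, uses (a) only to exclude nonpositive "eigenvalues." It therefore also gives the following corollary. A related reduction appears in [1; Lemma 4.4].

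**Corollary 2.3** (eigenvalue test). *Under the assumptions of Theorem 2.2, full stability is also equivalent to the combination of* (b) *with*

(a′) $(-sv',u')\in D^*(\partial_xf)(\bar x,\bar u|\bar v)(v'),\ s\ge0\ \Longrightarrow\ v'=0$.

We now state the results that will be quoted. A mapping $S$ between Euclidean spaces has the *Aubin property* at $\bar z$ for $\bar w\in S(\bar z)$, with constant $\kappa$, if there are neighborhoods $Z$ of $\bar z$ and $O$ of $\bar w$ such that

$$S(z)\cap O\subset S(\tilde z)+\kappa|\tilde z-z|\,\mathbb B\quad\text{for all } z,\tilde z\in Z,$$

where $\mathbb B$ is the closed unit ball. If $S$ is single-valued near $\bar z$ and continuous at $\bar z$, this is just Lipschitz continuity near $\bar z$ with constant $\kappa$.

**Mordukhovich criterion** ([11], [12; 9.40]). *Let $\operatorname{gph}S$ be locally closed at its point $(\bar z,\bar w)$. Then $S$ has the Aubin property at $\bar z$ for $\bar w$ if and only if $D^*S(\bar z|\bar w)(0)=\{0\}$. In that case the infimum of the constants $\kappa$ equals $\sup\{|z'|\mid z'\in D^*S(\bar z|\bar w)(w'),\ |w'|\le1\}$.*

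Besides Fermat's rule, we also use four elementary facts.

- Adding a smooth function to $g$ translates $\partial g$ by its gradient and leaves $\partial^\infty g$ unchanged [12; 8.8(c)].
- For lsc $g$ finite at $z$, one has $\xi\in\partial^\infty g(z)$ if and only if $(\xi,0)\in N_{\operatorname{epi}g}(z,g(z))$ [12; 8.9].
- For an invertible linear mapping $A$, one has $N_{AC}(Az)=(A^*)^{-1}N_C(z)$ [12; 6.7].
- A set has a nonzero normal at any of its boundary points where it is locally closed [12; 6.19].

## 3. Local Minimization and Quadratic Growth

Replace $f$ by $f(\bar x+x,\bar u+u)-f(\bar x,\bar u)-\langle\bar v,x\rangle$. This translates the graphs of $\partial_xf$ and $M_\delta$, and alters $m_\delta$ only by a translation and an affine term. We may thus take $(\bar x,\bar u,\bar v)=(0,0,0)$ and assume from now on:

**(H)** *$f$ is proper and lsc, $f(0,0)=0$, $0\in\partial_xf(0,0)$, (2.1) holds, and $f$ has growth at level $-r$ for some $r>0$.*

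The constraint qualification enters only through the next proposition.

**Proposition 3.1** (convergence of minimizers). *Assume* (H), *and suppose $M_\delta(0,0)=\{0\}$. Then $m_\delta$ is finite and Lipschitz continuous near $(0,0)$. Moreover, for each $\varepsilon>0$, one has $\emptyset\ne M_\delta(u,v)\subset\{x\mid|x|<\varepsilon\}$ for all $(u,v)$ near $(0,0)$.*

**Proof.** Up to the order of the coordinates, the graph of $E:u\mapsto\operatorname{epi}f(\cdot,u)$ is the closed set $\operatorname{epi}f$. By the epigraphical description of $\partial^\infty f$, condition (2.1) is the Mordukhovich criterion for $E$ at $0$ for $(0,0)$. Hence there is $\kappa$ such that, whenever $x$, $u$, $\tilde u$ and $f(x,u)$ are near $0$, some $\tilde x$ satisfies

$$|\tilde x-x|\le\kappa|\tilde u-u|,\qquad f(\tilde x,\tilde u)\le f(x,u)+\kappa|\tilde u-u|.$$

If they are near enough to $0$, then $|\tilde x|\le\delta$. For $|v|\le1$ and any $\tilde v$ it follows that

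$$m_\delta(\tilde u,\tilde v)\le f(\tilde x,\tilde u)-\langle\tilde v,\tilde x\rangle\le f(x,u)-\langle v,x\rangle+2\kappa|\tilde u-u|+\delta|\tilde v-v|.\tag{3.1}$$

The choice $(x,u,v)=(0,0,0)$ shows that $\limsup m_\delta\le0$ at $(0,0)$. By compactness and lower semicontinuity, $m_\delta$ is therefore finite and $M_\delta$ is nonempty-valued nearby.

Let $(u^\nu,v^\nu)\to(0,0)$ and $x^\nu\in M_\delta(u^\nu,v^\nu)$. Then $\limsup f(x^\nu,u^\nu)\le0$. Every cluster point $x$ of $x^\nu$ thus has $|x|\le\delta$ and $f(x,0)\le0$, which forces $x=0$. So $x^\nu\to0$, which proves the assertion about $M_\delta$. Lower semicontinuity now gives $f(x^\nu,u^\nu)\to0$ as well.

Consequently (3.1) applies to $x\in M_\delta(u,v)$ for all $(u,v)$ and $(\tilde u,\tilde v)$ near $(0,0)$. It reads

$$m_\delta(\tilde u,\tilde v)\le m_\delta(u,v)+2\kappa|\tilde u-u|+\delta|\tilde v-v|,$$

and Lipschitz continuity follows by symmetry. $\square$

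The important feature of the next result is that the level obtained does not depend on $r$.

**Proposition 3.2** (growth from stability). *Assume* (H). *If $0$ is fully stable with radius $\delta$, and $L>(\operatorname{lip}M_\delta)(0,0)$, then $f$ has growth at level $1/(2L)$.*

**Proof.** Write $m=m_\delta$ and $S=M_\delta$. Let $U\times V$ be an open neighborhood of $(0,0)$ on which $S$ is single-valued with Lipschitz constant $L$. For $u\in U$, the function $m(u,\cdot)$ is finite and $\delta$-Lipschitz on $\mathbb R^n$. For $v\in V$, using $S(u,v)$ as a trial point gives

$$m(u,w)\le m(u,v)-\langle w-v,S(u,v)\rangle\qquad(w\in\mathbb R^n).\tag{3.2}$$

Exchanging $v$ and $w$ and using the Lipschitz bound gives

$$m(u,w)\ge m(u,v)-\langle w-v,S(u,v)\rangle-L|w-v|^2\qquad(w\in V).\tag{3.3}$$

In particular, $m(u,\cdot)$ is differentiable on $V$ with gradient $-S(u,\cdot)$.

We first show that $x=S(u,v)$ for every $(x,u,v)\in\operatorname{gph}\partial_xf$ near the origin. Choose $w$ maximizing

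$$m(u,w)+\langle w,x\rangle-\frac1{2r}|w-v|^2$$

over $\mathbb R^n$. This expression is continuous and tends to $-\infty$ as $|w|\to\infty$, so a maximizer exists. Comparing its values at $w$ and $v$ and using (3.2), we find $|w-v|\le2r|x-S(u,v)|$. Thus $w$ and $p:=S(u,w)$ tend to $0$ with $(x,u,v)$. Once $w\in V$, differentiation at the maximizer gives

$$w-v=r(x-p).$$

For $(x,u,v)$ near enough to the origin, the minimality of $p$ and growth at level $-r$ yield

$$f(x,u)\ge f(p,u)+\langle w,x-p\rangle,\qquad f(p,u)\ge f(x,u)+\langle v,p-x\rangle-\frac r2|x-p|^2 .$$

Their sum is $0\ge\frac r2|x-p|^2$. Hence $p=x$ and $w=v$, so that $x=S(u,v)$.

Now take such a triple and a point $y$, all near enough to the origin that $|y|\le\delta$ and $w:=v+(y-x)/(2L)$ lies in $V$. We have $m(u,v)=f(x,u)-\langle v,x\rangle$, so (3.3) gives

$$\begin{aligned}f(y,u)&\ge m(u,w)+\langle w,y\rangle\\&\ge f(x,u)+\langle w,y-x\rangle-L|w-v|^2\\&=f(x,u)+\langle v,y-x\rangle+\frac1{4L}|y-x|^2.\qquad\square\end{aligned}$$

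## 4. Coderivatives Under Growth and Quadratic Shifts

Conditions (a), (a′), (b) and formula (2.4) all concern the closed cone

$$K=\{(x',u',v')\mid(x',u',-v')\in N_{\operatorname{gph}\partial_xf}(0,0,0)\},$$

which consists of the triples with $(x',u')\in D^*(\partial_xf)(0,0|0)(v')$.

**Proposition 4.1** (stability from growth). *Assume* (H), *and let $f$ have growth at a level $\sigma>0$. Then*

$$\sigma|v'|\le|x'|\quad\text{for all }(x',u',v')\in K.\tag{4.1}$$

*For every sufficiently small $\delta>0$, (2.3) holds, and $0$ is fully stable with radius $\delta$ if and only if* (b) *holds. In that case (2.4) holds as well.*

**Proof.** Take $X\times U\times V$ as in Definition 2.1, and any $\delta>0$ with $\delta\mathbb B\subset X$. Inequality (2.2) at the origin gives $M_\delta(0,0)=\{0\}$. By Proposition 3.1, there is an open neighborhood $W\subset U\times V$ of $(0,0)$ on which $m_\delta$ is Lipschitz continuous and $\emptyset\ne M_\delta(u,v)\subset\{x\mid|x|<\delta\}$.

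For $(u,v)\in W$, Fermat's rule gives $M_\delta(u,v)\subset M(u,v)$. Conversely, by (2.2), any $x\in M(u,v)$ with $|x|<\delta$ is the only element of $M_\delta(u,v)$. So (2.3) holds and $M_\delta$ is single-valued on $W$. It is continuous at $(0,0)$ by Proposition 3.1.

To prove (4.1), let $(x',u',-v')$ be a regular normal to $\operatorname{gph}\partial_xf$ at a point $(x,u,v)$ with $|x|<\delta$ and $(u,v)\in W$. For small $t>0$ put $x_t=M_\delta(u,v-tv')$. Adding the instances of (2.2) at the graph points $(x,u,v)$ and $(x_t,u,v-tv')$ gives $\sigma|x_t-x|^2\le-t\langle v',x_t-x\rangle$. Hence $|x_t-x|\le t|v'|/\sigma$. The definition of a regular normal now yields

$$t|v'|^2\le-\langle x',x_t-x\rangle+o(t)\le t|x'||v'|/\sigma+o(t).$$

Thus $\sigma|v'|\le|x'|$, and (4.1) follows by taking limits of regular normals.

Over $W$, the graph of $M_\delta$ is described by the inequalities $|x|\le\delta$ and $f(x,u)-\langle v,x\rangle\le m_\delta(u,v)$. It is therefore locally closed at the origin. By (2.3),

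$$(u',-v')\in D^*M_\delta(0,0|0)(-x')\iff(x',u',v')\in K.$$

The Mordukhovich criterion says that $M_\delta$ is Lipschitz continuous near $(0,0)$ if and only if every nonzero element of $K$ has $x'\ne0$. In view of (4.1), this condition is (b). The other requirements of Definition 1.1 have already been verified.

Under (b), the criterion also identifies $(\operatorname{lip}M_\delta)(0,0)$ with the supremum of $|(u',v')|/|x'|$ over the unit vectors of $K$. These form a compact set on which the ratio is continuous. The set is nonempty because the origin is a boundary point of the graph of the locally single-valued mapping $M_\delta$. So the supremum is attained, and (2.4) holds. $\square$

**Lemma 4.2** (quadratic shifts). *Assume* (H). *For $s\ge0$, the function $f^s(x,u)=f(x,u)+\frac s2|x|^2$ also satisfies* (H). *It has growth at level $\sigma+s$ if and only if $f$ has growth at level $\sigma$. Its cone is*

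$$K^s=\{(x'+sv',u',v')\mid(x',u',v')\in K\}.\tag{4.2}$$

*In particular,* (b) *holds for $f^s$ if and only if it holds for $f$.*

**Proof.** We have $\partial^\infty f^s=\partial^\infty f$, and $\operatorname{gph}\partial_xf^s$ is the image of $\operatorname{gph}\partial_xf$ under the linear isomorphism $(x,u,v)\mapsto(x,u,v+sx)$. The inverse adjoint of this isomorphism sends $(x',u',-v')$ to $(x'+sv',u',-v')$, which gives (4.2). The assertion about growth follows from the identity

$$\frac s2|y|^2=\frac s2|x|^2+\langle sx,y-x\rangle+\frac s2|y-x|^2,$$

since the isomorphism and its inverse preserve neighborhoods of the origin. The remaining assertions are then immediate. $\square$

## 5. Proof of the Main Result

**Proof of sufficiency in Theorem 2.2.** Condition (a) implies (a′), and we assume only (a′) and (b). If $(x',u',v')\in K$ has $x'+sv'=0$ for some $s\ge0$, then $v'=0$ by (a′). Hence $x'=0$, and $u'=0$ by (b).

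Fix $\bar s>r$. By what was just shown, $|x'+sv'|$ does not vanish on the compact set of pairs formed by a number $s\in[0,\bar s]$ and a unit vector of $K$. So there is $L>0$ such that

$$|(u',v')|<L\,|x'+sv'|\quad\text{for all }s\in[0,\bar s]\text{ and all nonzero }(x',u',v')\in K.\tag{5.1}$$

Call $s\in[0,\bar s]$ *good* if $f^s$ has growth at some positive level. By Lemma 4.2, $\bar s$ is good, with level $\bar s-r$.

Suppose $s$ is good. Proposition 4.1, applied to $f^s$, shows that $0$ is fully stable for $f^s$. By (2.4), (4.2) and (5.1), the associated Lipschitz modulus is less than $L$. Proposition 3.2 then gives $f^s$ growth at level $1/(2L)$. By Lemma 4.2, the number

$$\max\Big\{0,\ s-\frac1{4L}\Big\}$$

is therefore good, with level $1/(4L)$.

After finitely many such steps we find that $0$ is good. Proposition 4.1, applied now to $f$, gives full stability together with (2.3) and (2.4). $\square$

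**Proof of necessity in Theorem 2.2.** Suppose $0$ is fully stable. By Proposition 3.2, $f$ has growth at some level $\sigma>0$. Full stability persists when the radius is reduced, so Proposition 4.1 gives (b).

For every $s>0$, the function $f^s$ has growth at level $\sigma+s$. Applying (4.1) to $f^s$ and using (4.2), we obtain

$$(\sigma+s)|v'|\le|x'+sv'|\quad\text{for all }(x',u',v')\in K.$$

Square this, cancel $s^2|v'|^2$, divide by $2s$, and let $s\to\infty$. The result is $\sigma|v'|^2\le\langle x',v'\rangle$, which implies (a). $\square$

**Proof of Corollary 2.3.** The sufficiency argument derived full stability from (a′) and (b). Conversely, full stability implies (a) and (b), and (a) implies (a′). $\square$
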